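# Robustness of Undirected Consensus Networks: the Limits of Heterogeneous Non-Amplifying Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form results on noise rejection by consensus networks with memory require all agents to remember in the same way. This paper removes that requirement for connected undirected networks of $n$ agents with nonnegative update weights. Each link, in each direction, may carry its own time-invariant memory filter of gain at most one. Let $K$ be the sum of the reciprocal nonzero eigenvalues of the scaled Laplacian (grounded if there is a leader). It is at most twice the memoryless $H_2$ metric. With a leader, we prove that the $H_2$ metric is at most an absolute constant times $K$, whatever the memory depths. Without a leader, if every agent keeps a fixed weight on its current state, the worst case over convex filters of depth at most $\theta$ has order $K+\theta$ on every such network. This covers heterogeneous constant transmission delays. For signed filters the bound is $O(K+\theta^2)$, and the exponent cannot be lowered. If each agent applies one filter to all of its inputs, the leaderless metric at most doubles, and the factor is sharp. Finally, no leaderless protocol in this class does better than order $n+K/\theta$. When the self-weights and link weights are bounded below and $\theta\le n^2$, this order is attained in expectation by giving each agent one memory at a random depth.

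## I. Introduction

Agents that average their neighbors' states also pass on their neighbors' noise. The resulting steady-state disagreement is measured by the $H_2$ performance metric. For memoryless undirected networks it is an explicit function of the Laplacian spectrum [2]. It can be expressed through hitting times [3], and its growth on lattices depends on the dimension [4]. With only relative measurements, one extra controller state per agent does not improve that growth [5].

Memory has mostly been studied as a means of acceleration [6], which can amplify noise [7]. Wang et al. [1] showed that memory can also suppress noise. In their protocol, each agent mixes its present consensus update with the one computed $\theta$ steps earlier. They derived the $H_2$ metric and proved that an equal mixture never does worse than the memoryless protocol. They also located the best depth for certain gains and observed that pure memory brings no improvement. All agents share one depth and one mixing factor, so the network splits into scalar modes.

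This splitting is lost when agents or links use information of different ages. Convergence under heterogeneous delays is classical [8], [9], but much less is known about performance. Hunt et al. [10] obtained exact variances for uniform delays, including a uniform transmission delay on the complete graph. Ghaedsharaf et al. [11] treated a uniform delay on general graphs and described the nonuniform case as challenging. In robust control terms, heterogeneous memory is a structured causal uncertainty, and exploiting causality is a known difficulty in robust $H_2$ analysis [12]. On a chain of $n$ agents with a leader at one end, maximizing separately at each frequency gives a bound of order $n^4$, whereas the memoryless metric has order $n^2$.

We therefore ask: *how much can memory harm, and how much can it help, when its depth varies across the network?* We study connected undirected networks with nonnegative weights and time-invariant filters of gain at most one. The contributions are as follows.

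1) With a leader, such filters raise the $H_2$ metric by at most an absolute factor, for all depths and all signs of their coefficients (Theorem 1).

2) Without a leader, assume that each agent keeps a fixed weight on its current state. The worst case over convex filters then has order $K+\theta$ on every network, and signed filters obey the bound $O(K+\theta^2)$ (Theorem 2). If each agent uses a single filter, the metric at most doubles, with no assumption on that weight (Theorem 3).

3) Without a leader, the metric is at least of order $n+K/\theta$. For weights bounded below and $\theta\le n^2$, the protocol of [1] with independent random depths attains this order in expectation, even with pure memory (Theorem 4).

The main tool is Lemma 7, a frequency-averaged bound on small singular values that replaces modal decomposition. It can be viewed as a network version of Littlewood's subordination inequality [13], which handles a common filter. Its proof borrows the diamagnetic inequality [14] and Caccioppoli-type energy estimates, and it uses an auxiliary vector resembling the landscape function of [15]. We also use Kron reduction [16] and the standard Lifshitz-tail argument [17].

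Section II collects preliminaries, and Section III formulates the problem. Section IV proves the main results. Section V examines their assumptions, and Section VI concludes.

**Notations:** $\mathbf 1$ is the all-one vector, $e_i$ is a coordinate vector, and $\mathbf j$ is the imaginary unit. For a matrix $X$, $X^*$ is the conjugate transpose, $X^+$ is the pseudoinverse, and $\operatorname{Re}X=(X+X^*)/2$. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. The symbols $|X|$ and $\le$ act entrywise, and $\preceq$ is the semidefinite order. For $\mathcal I\subseteq[-\pi,\pi]$, put
$$\langle f\rangle_{\mathcal I}=\frac1{2\pi}\int_{\mathcal I}f(e^{\mathbf j\upsilon})\,d\upsilon ,$$
and omit the subscript for the whole interval. The letters $C,c$ denote positive absolute constants that may change between occurrences. Subscripts indicate any dependence on parameters.

## II. Preliminaries

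Let $L$ be the Laplacian of a connected weighted undirected graph with $n\ge2$ vertices. Let $B\ge0$ be the diagonal matrix of couplings to a leader whose state is zero. The network is *leaderless* if $B=0$ and *leader-following* otherwise. For a coupling gain $\beta>0$, define
$$M=\beta(L+B),\qquad W=I-M,\qquad K=\operatorname{Tr}M^+ .$$
The eigenvalues of $M$ are $\mu_1\le\dots\le\mu_n$. Put $\Psi=I-\frac1n\mathbf1\mathbf1^\top$ in the leaderless case and $\Psi=I$ otherwise.

The following lemmas are proved in the appendices. The first is standard.

**Lemma 1.** Let a matrix function $H$ be analytic with $\operatorname{Re}H\succeq0$ in the open unit disc, and continuous up to the circle except at finitely many points. Then $\langle\operatorname{Re}H\rangle\preceq\operatorname{Re}H(0)$, and
$$\langle\operatorname{Re}H\rangle_{[-\nu,\nu]}\preceq2\nu\operatorname{Re}H(e^{-\nu}),\qquad 0<\nu\le\pi/2 .$$

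**Lemma 2.** Let $\Psi=I-\frac1n\mathbf1\mathbf1^\top$, let $N\succeq0$ be real with kernel spanned by $\mathbf 1$, and let $0\le\gamma\le1/\|N\|$. If $\langle H^*NH\rangle_{\mathcal I}\preceq\kappa I$ and $\langle HNH^*\rangle_{\mathcal I}\preceq\kappa I$, then
$$\big\langle\operatorname{Tr}\Psi H(I-\gamma N)H^*\Psi\big\rangle_{\mathcal I}\le\kappa\big[\operatorname{Tr}N^+-\gamma(n-1)+\|N^+\|\big].$$
The term $\|N^+\|$ can be omitted if $\Psi H\mathbf1\equiv0$.

**Lemma 3.** Let $\zeta,\tilde\zeta$ be real polynomials of degree at most $d$ that vanish at $0$, equal $1$ at $1$, and have modulus at most $1$ on the unit circle. Then $|\zeta+\tilde\zeta^*-1|\le1$ at $e^{\mathbf j\upsilon}$ whenever $|\upsilon|\le\pi/(2d)$.

**Lemma 4.** Let $y(z)=\sum_{k\ge1}\pi_k(1-z^k)$, where the $\pi_k\ge0$ are summable and $\pi_1\ge w>0$. Then, for $0<\Omega\le\pi/2$,
$$\langle|y|^{-2}\rangle_{\{|\upsilon|\ge\Omega\}}\le\frac{C}{w^2\Omega}.$$

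## III. Problem statement

As in [1], the agents obey $x_i(t+1)=u_i(t)+\omega_i(t)$, where the noises are white and mutually uncorrelated, with zero mean and unit variance. We consider the protocol
$$u_i(t)=\sum_{j=1}^nW_{ij}\sum_{k=0}^{\theta}p_{ij,k}\,x_j(t-k),\tag{1}$$
where $\theta\ge1$ bounds the memory depth. The *memory filter* $p_{ij}(z)=\sum_kp_{ij,k}z^k$ is real and satisfies $p_{ij}(1)=1$. Here $z$ denotes a unit delay. No relation between $p_{ij}$ and $p_{ji}$ is assumed.

A filter is *non-amplifying* if its modulus is at most one on the unit circle. It is *convex* if its coefficients are nonnegative, and convex filters are non-amplifying. A protocol is given either name when all of its filters qualify. Constant transmission delays correspond to $p_{ii}=1$ and $p_{ij}=z^{\theta_{ij}}$.

The protocol is *agent-wise* if $p_{ij}=p_i$ for all $j$. An example is
$$u_i(t)=\alpha\varphi_i(t)+(1-\alpha)\varphi_i(t-\theta_i),\qquad \varphi(t)=Wx(t),\tag{2}$$
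which is the protocol of [1] when all $\theta_i$ coincide.

**Assumption 1.** All entries of $W$ are nonnegative.

**Assumption 2** (real-time weight $w>0$). For every $i$, we have $W_{ii}\ge w$ and $W_{ii}p_{ii}=w+(W_{ii}-w)\tilde p_i$. The filter $\tilde p_i$ is non-amplifying, and it is convex when convex protocols are considered.

For transmission delays, Assumption 2 holds with $w=\min_iW_{ii}$ if this number is positive.

The $H_2$ performance metric is $\rho=\lim_{t\to\infty}\mathbb E\|\Psi x(t)\|^2$. When $\mu_n\le2$, which Assumption 1 guarantees, its memoryless value is
$$\rho_0=\sum_{\mu_k>0}\frac1{\mu_k(2-\mu_k)}\ge\frac K2\ge\frac{n-1}4 .\tag{3}$$
Our aim is to bound $\rho$ from above and below over heterogeneous protocols.

## IV. Main results

### A. Consensus Analysis

Define
$$A_{ij}(z)=W_{ij}\,z\,p_{ij}(z),\qquad F=I-A,\qquad G=F^{-1}.$$

**Lemma 5.** Let the protocol be non-amplifying. Suppose that Assumption 1 holds, or that the protocol is agent-wise and $\|W\|\le1$. Then $G$ is analytic with $\operatorname{Re}G\succeq0$ in the open unit disc, and
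$$\rho=\langle\|\Psi G\|_F^2\rangle .$$
If this quantity is finite, the noise-free network achieves consensus, that is, $\Psi x(t)\to0$ for all initial data.

*Proof.* In the first case, $|A(z)|\le|z|W$ on the closed disc. In the second, $A=\operatorname{diag}(zp_i)W$. In both cases $\|A(z)\|\le|z|$, which gives the first assertion.

The generating function of $x$ is $G(z)[z\omega(z)+b(z)]$, where the polynomial $b$ contains the initial data. If the rational function $\Psi G$ has a pole on the circle, both sides of the formula are infinite. Otherwise its coefficients decay exponentially, and Parseval's identity applies. ∎

We next record an energy identity under Assumption 1. Put $\hat M=\beta L$ and $\hat W=I-\hat M$. Then $\hat W$ is symmetric and stochastic, $\hat W\ge W$, and $\hat M\preceq M$. We may write $A_{ij}=\hat W_{ij}\zeta_{ij}$ with $\zeta_{ij}(0)=0$ and $|\zeta_{ij}|\le1$ on the closed disc. In the leaderless case, $\hat W=W$ and $\zeta_{ij}=zp_{ij}$.

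Fix $z$ in the closed disc and complex vectors $x_1,\dots,x_n$ of equal dimension. Set
$$r_i=\|x_i\|^2,\qquad d_{ij}=x_i-\zeta_{ij}x_j,\qquad\tilde d_{ij}=x_j-\zeta_{ij}^*x_i,$$
$$f_i=\sum_j\hat W_{ij}d_{ij}=\sum_jF_{ij}x_j,\qquad\varepsilon_{ij}=r_i+r_j-2\operatorname{Re}(\zeta_{ij}x_i^*x_j).$$
Direct expansion gives
$$\varepsilon_{ij}\ge\max\big\{\|d_{ij}\|^2,\ \|\tilde d_{ij}\|^2,\ (\|x_i\|-\|x_j\|)^2\big\},\tag{4}$$
$$\sum_j\hat W_{ij}\varepsilon_{ij}=2\operatorname{Re}(x_i^*f_i)-(\hat Mr)_i,\qquad\sum_{i,j}\hat W_{ij}\varepsilon_{ij}=2\operatorname{Re}\sum_ix_i^*f_i .\tag{5}$$

In a leaderless network, $G$ has a pole at $z=1$. The next lemma shows that this pole is harmless. From now on, let $\Omega=\pi/(2\theta+2)$. The subscripts "lo" and "hi" refer to $|\upsilon|\le\Omega$ and $\Omega<|\upsilon|\le\pi$, respectively.

**Lemma 6.** Consider a leaderless network under Assumption 1 with a non-amplifying protocol. If $\langle\operatorname{Re}G\rangle_{\rm lo}\preceq\kappa I$, then
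$$\langle\|\Psi G\|_F^2\rangle_{\rm lo}\le4\kappa K .$$
One may always take $\kappa=1$.

*Proof.* For $|\upsilon|\le\Omega$ and scalars $x_i$, Lemma 3 with $d=\theta+1$ gives
$$\varepsilon_{ij}+\varepsilon_{ji}-|x_i-x_j|^2=r_i+r_j-2\operatorname{Re}\big[(\zeta_{ij}+\zeta_{ji}^*-1)x_i^*x_j\big]\ge0 .$$
By (4) and (5), $\operatorname{Re}F\succeq M/2$. Moreover,
$$G^*(\operatorname{Re}F)G=G(\operatorname{Re}F)G^*=\operatorname{Re}G .$$
Apply Lemma 2 with $H=G$, $N=M/2$ and $\gamma=0$. The last assertion follows from Lemma 1. ∎

### B. Robustness Analysis

Let $s_1(z)\le\dots\le s_n(z)$ be the singular values of $F(z)$.

**Lemma 7.** Under Assumption 1, every non-amplifying protocol satisfies
$$\Big\langle\sum_{k=1}^n\max\{s_k,\epsilon\}^{-2}\Big\rangle\le C\operatorname{Tr}(M+\epsilon I)^{-1}\qquad\text{for all }\epsilon>0 .$$

The slow directions of $F(z)$ can rotate as the frequency changes. However, they must concentrate where the round-trip filters $\zeta_{ij}\zeta_{ji}$ are close to one. We construct a vector $\chi(z)$ that detects these places. Because $\chi$ is analytic, its mean over all frequencies equals its value at $z=0$, which does not depend on the filters.

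*Proof.* Fix $\delta>0$. Let $Y(z)$ be diagonal with
$$Y_{ii}=\sum_j\hat W_{ij}(1-\zeta_{ij}\zeta_{ji}),$$
and define $\chi(z)$ by
$$(\hat M+Y+\delta I)\chi=\delta\mathbf1 .\tag{6}$$
Since $\operatorname{Re}Y\succeq0$, the vector $\chi$ is analytic on the closed disc. Since $Y(0)=I$, we have $\chi(0)=\frac{\delta}{1+\delta}\mathbf1$.

Let $g_i$ be the Euclidean norm of row $i$ of $V=\delta^2(M+\delta I)^{-2}$, and put
$$Q(z)=\sum_ig_i^2\Big(\delta|\chi_i|^2+\sum_j\hat W_{ij}|\chi_i-\chi_j|^2\Big).$$

**Step 1: the mean of $Q$ is small.** Multiply row $i$ of (6) by $2\chi_i^*$ and take real parts. This gives
$$(\hat M|\chi|^2)_i+\sum_j\hat W_{ij}|\chi_i-\chi_j|^2+2\delta|\chi_i|^2\le2\delta\operatorname{Re}\chi_i .\tag{7}$$
At an index maximizing $|\chi_i|$, the first term is nonnegative. Hence $|\chi_i|\le1$ for all $i$.

Put $h_i=\langle|\chi_i|^2\rangle$ and $\gamma_{ij}=\langle|\chi_i-\chi_j|^2\rangle$. Averaging (7) and using the mean value property yields
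$$(\hat Mh)_i+\sum_j\hat W_{ij}\gamma_{ij}+2\delta h_i\le2\delta^2 .\tag{8}$$
The same maximum argument gives $h_i\le\delta$, and therefore $|h_i-h_j|\le2\sqrt{\delta\gamma_{ij}}$. With $\Gamma=\sum_{i,j}g_i^2\hat W_{ij}\gamma_{ij}$, we obtain
$$\Big|\sum_ig_i^2(\hat Mh)_i\Big|\le\sum_{i,j}\hat W_{ij}\,g_i|g_i-g_j||h_i-h_j|\le\sqrt{8\delta\Gamma\,g^\top\hat Mg}\le\frac\Gamma2+4\delta\,g^\top\hat Mg .$$
Multiplying (8) by $g_i^2$ and summing now gives $\langle Q\rangle\le8\delta\,g^\top(M+\delta I)g$.

The off-diagonal entries of $M$ are nonpositive. Thus the Cauchy–Schwarz inequality for the rows of $V$ gives $g^\top(M+\delta I)g\le\operatorname{Tr}V(M+\delta I)V$. Consequently,
$$\langle Q\rangle\le8\delta^5\operatorname{Tr}(M+\delta I)^{-3}.\tag{9}$$

**Step 2: approximate null vectors dominated by $g$.** Fix $z$ on the circle. Let $m=m_\delta(z)$ be the number of singular values that are at most $\delta/4$, and suppose $m\ge1$. Choose $X_0$ with $m$ orthonormal columns and $\|FX_0\|\le\delta/4$. Put
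$$J=\delta(F+\delta I)^{-1},\qquad X=J^2X_0 .$$
Since $\operatorname{Re}F\succeq0$, we have $\|J\|\le1$. The identity $I-J^2=\delta^{-1}(I+J)JF$ gives $\|X-X_0\|\le1/2$. Therefore
$$\|X\|_F^2\ge\frac m4,\qquad\|FX\|_F\le\frac{\delta\sqrt m}{4}\le\frac\delta2\|X\|_F .\tag{10}$$
The Neumann series and $|A|\le W$ give $|J|\le\delta(M+\delta I)^{-1}$. Hence the transposed rows $x_i$ of $X$ satisfy $\|x_i\|\le g_i$.

**Step 3: $Q$ detects these vectors.** Use the notation of (4)–(5) for these $x_i$, and put $E=\delta\sum_ir_i$. By (5) and (10), $\sum_{i,j}\hat W_{ij}\varepsilon_{ij}\le E$. Expansion verifies the round-trip identity
$$(1-\zeta_{ij}\zeta_{ji})\,r_i=x_i^*d_{ij}+x_j^*d_{ji}-\tilde d_{ij}^{\,*}d_{ji}.$$
Multiply (6) by $r^\top$, insert this identity, and use the symmetry of $\hat W$:
$$\begin{aligned}E={}&r^\top\hat M\chi+\delta\sum_i\chi_ir_i+2\sum_i\chi_ix_i^*f_i\\&+\sum_{i,j}\hat W_{ij}(\chi_j-\chi_i)x_i^*d_{ij}-\sum_{i,j}\hat W_{ij}\chi_i\tilde d_{ij}^{\,*}d_{ji}.\end{aligned}\tag{11}$$
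For the first term, (4) and $\|x_i\|\le g_i$ give
$$|r^\top\hat M\chi|\le\sum_{i,j}\hat W_{ij}\|x_i\|\,|\chi_i-\chi_j|\,\big|\|x_i\|-\|x_j\|\big|\le\sqrt{EQ}.\tag{12}$$
By Cauchy–Schwarz, the next three terms also have modulus at most $\sqrt{EQ}$ each. Here we use, respectively, the definition of $E$, inequality (10), and inequality (4).

For the last term, note that $\big||\chi_i|^2-|\chi_j|^2\big|\le2|\chi_i-\chi_j|$. The first identity in (5), together with the argument for (12), gives
$$\sum_{i,j}\hat W_{ij}|\chi_i|^2\varepsilon_{ij}\le2\sum_i|\chi_i|\|x_i\|\|f_i\|+\big|r^\top\hat M|\chi|^2\big|\le3\sqrt{EQ}.$$
By (4) and Cauchy–Schwarz, the last term in (11) has modulus at most $(3E\sqrt{EQ})^{1/2}$. Altogether,
$$1\le4(Q/E)^{1/2}+\sqrt3\,(Q/E)^{1/4}.$$
This forces $E\le100Q$. By (10), $m_\delta\le400Q/\delta$, which also holds when $m_\delta=0$.

**Step 4: summation over scales.** By (9),
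$$\langle m_\delta\rangle\le3200\,\delta^4\operatorname{Tr}(M+\delta I)^{-3}.$$
The lemma follows from
$$\sum_k\max\{s_k,\epsilon\}^{-2}=32\int_{4\epsilon}^\infty\frac{m_\delta}{\delta^3}\,d\delta,\qquad\int_{4\epsilon}^\infty\frac{\delta\,d\delta}{(\mu+\delta)^3}\le\frac1{\mu+\epsilon}\quad(\mu\ge0).\qquad∎$$

**Theorem 1.** In a leader-following network under Assumption 1, every non-amplifying protocol, of any depth, achieves consensus and satisfies
$$\rho\le CK\le2C\rho_0 .$$

*Proof.* Let $\epsilon\downarrow0$ in Lemma 7, and apply Lemma 5 and (3). ∎

Without a leader, the depth matters, but only through an additive term.

**Theorem 2.** Consider a leaderless network under Assumption 1, and let $0<w\le\min_iW_{ii}$.

1) Every non-amplifying protocol satisfying Assumption 2 achieves consensus, and $\rho\le C(K+\theta^2/w)$.

2) Every convex protocol satisfying Assumption 2 has $\rho\le C(K+\theta/w^2)$.

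3) For every $\theta$, some convex protocol satisfying Assumption 2 has $\rho\ge c_w(K+\theta)$.

*Proof.* By Lemma 6, low frequencies contribute at most $4K$. For the upper bounds it remains to estimate $\langle\|G\|_F^2\rangle_{\rm hi}$.

**Proof of 1).** Keep only the terms with $i=j$ in the second identity of (5). Assumption 2 then gives $\operatorname{Re}F\succeq w(1-\cos\upsilon)I$. Hence $s_1\ge w/(2(\theta+1)^2)$ at high frequencies. Apply Lemma 7 with this number as $\epsilon$, and use $\operatorname{Tr}(M+\epsilon I)^{-1}\le K+1/\epsilon$.

**Proof of 2).** Choose a vertex $o$ with $M^+_{oo}\le K/n$, and let $U$ be the set of the other vertices. Let
$$R_i=(e_i-e_o)^\top M^+(e_i-e_o)$$
be the effective resistance between $i$ and $o$. We use the standard facts that $R_i=(M_{UU}^{-1})_{ii}$ for $i\in U$, and that $(v_i-v_o)^2\le R_i\,v^\top Mv$ for real $v$. Since $\sum_iR_i=K+nM^+_{oo}\le2K$, the set
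$$S=\{i:R_i\le4K/n\}$$
contains $o$ and has at least $n/2$ elements.

Fix a high frequency. Block inversion gives
$$G=G^o+q\tilde q^\top/s .$$
Here $G^o$ is $F_{UU}^{-1}$ padded with zeros, and $s\neq0$ is the Schur complement of $F_{UU}$. The vectors are given by $q_o=\tilde q_o=1$, $q_U=F_{UU}^{-1}A_{Uo}$ and $\tilde q_U^\top=A_{oU}F_{UU}^{-1}$. In particular, $Fq=se_o$.

The Neumann series gives $|F_{UU}^{-1}|\le M_{UU}^{-1}$, and $M_{UU}^{-1}W_{Uo}=\mathbf1$. Hence $|q|,|\tilde q|\le\mathbf1$ and
$$\|G\|_F\le2K+n/|s| .\tag{13}$$

**Case I: $|s|\ge n/(16K)$.** Then $s_1\ge1/(18K)$. By Lemma 7 with $\epsilon=1/(18K)$, all such frequencies together contribute at most $CK$.

**Case II: $|s|<n/(16K)$.** By (4) and (5), $|q|^\top M|q|\le\operatorname{Re}s$. For $i\in S$ we obtain $(1-|q_i|)^2\le R_i|s|\le1/4$, so $|q_i|\ge1/2$.

Eliminate the complement $S'$ of $S$ by setting
$$\check A=A_{SS}+A_{SS'}(I-A_{S'S'})^{-1}A_{S'S},$$
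with $\check A=A$ if $S'$ is empty. Then $(I-\check A)q_S=se_o$, and $\check W=\check A(1)$ is symmetric and stochastic.

By convexity, $\check A$ is a power series with nonnegative coefficients and no constant term. The coefficient of $z$ in each $\check A_{ii}$ is at least $w$. Write $\check A_{ij}=\check W_{ij}\check\zeta_{ij}$, where each $\check\zeta_{ij}$ is a probability generating function. Then
$$y=\frac1{|S|}\Big[\sum_i\check W_{ii}(1-\check\zeta_{ii})+\sum_{i<j}\check W_{ij}(1-\check\zeta_{ij}\check\zeta_{ji})\Big]$$
is a single function of $z$ that satisfies the hypotheses of Lemma 4.

Put $t_{ij}=1-\check\zeta_{ij}q_j/q_i$ for $i,j\in S$. Dividing row $i$ of $(I-\check A)q_S=se_o$ by $q_i$ and summing gives $\sum_{i,j}\check W_{ij}t_{ij}=s$. Relations (4) and (5) also apply to $\check A$, and they give $\sum_{i,j}\check W_{ij}|t_{ij}|^2\le8|s|$. Since
$$1-\check\zeta_{ij}\check\zeta_{ji}=t_{ij}+t_{ji}-t_{ij}t_{ji},$$
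we conclude that
$$|S|\,|y|=\Big|s-\sum_{i<j}\check W_{ij}t_{ij}t_{ji}\Big|\le5|s| .$$
By (13), $\|G\|_F\le9n/(8|s|)\le12/|y|$. Lemma 4 bounds the total contribution of Case II by $C\theta/w^2$.

**Proof of 3).** The memoryless protocol has $\rho_0\ge K/2\ge1/4$. It therefore suffices to obtain $\rho\ge c_w\theta$ when $\theta$ is large in terms of $w$.

Let $N=\lfloor(\theta+1)/3\rfloor$. Let $Z(z)$ be diagonal, with $\lfloor n/2\rfloor$ entries equal to $z^N$ and the others equal to $1$. Take
$$A=wzI+z^{2N}Z(W-wI)Z^{-1}.$$
The only powers that occur are $z,z^N,z^{2N},z^{3N}$. Thus this is a convex protocol of depth at most $\theta$ that satisfies Assumption 2.

We have $FZ\mathbf1=y_0Z\mathbf1$ with $y_0=1-wz-(1-w)z^{2N}$. Hence
$$\|\Psi G\|_F^2\ge\frac{\|\Psi Z\mathbf1\|^2}{n|y_0|^2}\ge\frac{2|1-z^N|^2}{9|y_0|^2}.$$
Put $a=w/(1-w)$ and $\upsilon_0=2\pi/(2N+a)$. At this frequency,
$$y_0=w(1-e^{\mathbf j\upsilon_0})+(1-w)(1-e^{-\mathbf ja\upsilon_0}).$$
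The linear terms cancel, so $|y_0|\le a\upsilon_0^2/2$. Also $|dy_0/d\upsilon|\le2N$.

On the interval $|\upsilon-\upsilon_0|\le N^{-3}$ we therefore have $|y_0|\le C_wN^{-2}$, and $|1-z^N|\ge1$ for large $N$. Integrating over this interval gives $\rho\ge c_wN$. ∎

By (3), for fixed $w$, convex memory of depth $O(n)$ costs only a constant factor on every network. If all $W_{ii}$ equal $w$, the construction in 3) uses transmission delays alone.

For agent-wise memory, the dependence on depth disappears and the best constant can be identified. Assumptions 1 and 2 are not needed, so the result covers the whole gain range of [1].

**Theorem 3.** In a leaderless network with $\mu_n<2$, every agent-wise non-amplifying protocol achieves consensus and satisfies
$$\rho\le\rho_0+\max_{k\ge2}\frac1{\mu_k(2-\mu_k)}\le2\rho_0 .$$
No constant smaller than $2$ is valid for all such networks and protocols. If all agents use the same filter, then $\rho\le\rho_0$.

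*Proof.* Put $D=\operatorname{diag}(zp_i)$, $N=I-W^2$, $\tilde G=(I-WD)^{-1}$ and $H=GD=D\tilde G$. Since $\|D\|\le1$,
$$HNH^*\preceq G(I-DW^2D^*)G^*=\operatorname{Re}(2G-I),$$
$$H^*NH\preceq\tilde G^*(I-D^*W^2D)\tilde G=\operatorname{Re}(2\tilde G-I).$$
These relations hold throughout the open disc, and almost everywhere on the circle. By Lemma 1, both right sides have mean at most $I$. Lemma 2 with $\gamma=1$ gives
$$\langle\|\Psi HW\|_F^2\rangle\le\rho_0-(n-1)+\|N^+\| .$$
Since $G=I+HW$ and $H(0)=0$, we have $\rho=n-1+\langle\|\Psi HW\|_F^2\rangle$. This proves the bound. For a common filter, $\Psi H\mathbf1=0$, so the term $\|N^+\|$ drops out.

For sharpness, take $n=2$, $W=\frac12\mathbf1\mathbf1^\top$, $p_1=1$ and $p_2=z^\theta$. Then $\rho_0=1$. With $b=(z+z^{\theta+1})/2$, we have on the circle
$$\|\Psi HW\|_F^2=\frac{1-|b|^2}{|1-b|^2}=\operatorname{Re}\Big[\frac{1+b}{1-b}-\frac2{\theta+2}\cdot\frac{1+z}{1-z}\Big].$$
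The bracket has no pole in the closed disc. Evaluating it at $0$ gives $\rho=2-2/(\theta+2)$, which tends to $2$. ∎

The statement for a common filter also follows from Littlewood's inequality [13]. It extends [1, Corollary 2, statement 1] to every memory factor.

We now turn to the largest possible benefit of memory.

**Theorem 4.** Consider a leaderless network under Assumption 1.

1) Every non-amplifying protocol satisfies
$$\rho\ge\max\Big\{n-1,\ \frac K{2+\pi(\theta+1)}\Big\}.$$

2) Suppose that all diagonal entries and all nonzero entries of $W$ are at least $w>0$. Let $0\le\alpha<1$ and $1\le\theta\le n^2$. In protocol (2), draw the fixed depths $\theta_i$ independently and uniformly from $\{\lfloor\theta/2\rfloor,\dots,\theta\}$. Then consensus is achieved for every draw, and
$$\mathbb E\rho\le C_{w,\alpha}\,(n+K/\theta).$$

*Proof.* **Proof of 1).** The bound $n-1$ follows from $G(0)=I$.

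Bernstein's inequality states that a polynomial of degree $d$ bounded by $1$ on the circle has derivative bounded by $d$ there. It gives $|A-W|\le(\theta+1)|\upsilon|W$, and hence $s_k\le\mu_k+(\theta+1)|\upsilon|$. Moreover,
$$\|\Psi G\|_F^2\ge\|G\|_F^2-\|G\|^2=\sum_{k\ge2}s_k^{-2}.$$
Integration gives $\rho\ge\sum_{k\ge2}[\mu_k(\mu_k+\pi(\theta+1))]^{-1}$. The claim follows from $\mu_k\le2$.

**Proof of 2).** We have $\mu_n\le2-2w$. Every effective resistance is at most $n/w$, so $K\le n^2/w$. Theorem 3 therefore gives consensus and
$$\rho\le C_wn^2\quad\text{for every draw}.\tag{14}$$

*Low frequencies.* Put $\ell_i=\theta_i+1\ge(\theta+1)/2$. Then
$$\|A(e^{-\Omega})\|\le\alpha+(1-\alpha)e^{-\pi/4},\qquad\text{so}\qquad\|G(e^{-\Omega})\|\le\frac2{1-\alpha}.$$
Lemmas 1 and 6 bound the low-frequency contribution by $16\Omega K/(1-\alpha)$.

*High frequencies.* Each $\ell_i$ is uniform on $m\ge2$ consecutive integers, and $\Omega\ge\pi/(4m)$. For $\Omega\le|\upsilon|\le\pi$,
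$$|\mathbb Ee^{\mathbf j\ell_i\upsilon}|=\Big|\frac{\sin(m\upsilon/2)}{m\sin(\upsilon/2)}\Big|\le\cos\frac\pi{16}=:1-4c_0 .$$
Indeed, the quotient decreases on $[0,2\pi/m]$ and is at most $1/2$ beyond that interval. It follows that $\mathbb P(1-\cos\ell_i\upsilon\ge2c_0)\ge c_0$.

Call vertex $i$ *damped* at $\upsilon$ if $1-\cos\ell_i\upsilon\ge c_0$. Let $\mathcal E$ be the event that some vertex is damped at every high frequency. A union bound over a grid of spacing $c_0/(\theta+1)$ gives
$$\mathbb P(\mathcal E^c)\le C\theta(1-c_0)^n .$$
By (14) and $\theta\le n^2$, the event $\mathcal E^c$ contributes at most $C_w$ to $\mathbb E\rho$.

Fix a high frequency, and put $P=w(1-\alpha)\operatorname{diag}(1-\cos\ell_i\upsilon)$. We have $|F_{ii}|\ge M_{ii}+P_{ii}$, and $|F_{ij}|\le W_{ij}$ for $i\ne j$. Thus $FG=I$ implies $(M+P)|G|\le I$. On $\mathcal E$, the matrix $M+P$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Hence
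$$\|G\|_F^2\le\operatorname{Tr}(M+P)^{-2}\quad\text{on }\mathcal E .$$

All degrees are at most $1/w$. For each $v\in\{1,\dots,n\}$, partition a spanning tree into connected pieces with between $v$ and $(1+1/w)v$ vertices. To do so, root the tree, repeatedly remove a minimal descendant subtree with at least $v$ vertices, and attach any remainder to the last piece.

If a piece $U$ contains a damped vertex $o$, then for real $x$,
$$\sum_{i\in U}x_i^2\le2|U|x_o^2+2|U|^2\sum_{\text{tree edges }\{i,j\}\subseteq U}(x_i-x_j)^2 .$$
Thus there is $a=a(w,\alpha)>0$ such that $x^\top(M+P)x\ge a\|x\|^2/v^2$ whenever $x$ vanishes on all pieces without a damped vertex.

Let $n_v$ be the number of eigenvalues of $M+P$ below $a/v^2$. By the min–max principle, $n_v$ is at most the number of vertices in those pieces. Hence $\mathbb En_v\le n(1-c_0)^v$. On $\mathcal E$ we have $n_n=0$, and so
$$\operatorname{Tr}(M+P)^{-2}\le a^{-2}\Big[n+\sum_{v=1}^{n-1}(v+1)^4n_v\Big].$$
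The right side has expectation at most $C_{w,\alpha}n$. Integration over the high frequencies completes the proof. ∎

## V. Discussion

### A. Common versus Individual Memory Depths

On the unweighted ring with $\beta=1/4$, we have $K=(n^2-1)/3$. Pure memory at a common depth leaves $\rho=\rho_0$ [1], which has order $n^2$. By Theorem 4 with $\theta=n$, pure memory at individual random depths gives $\mathbb E\rho=O(n)$. Mixing with real-time information is therefore unnecessary once the depths differ.

An equal mixture at a common depth does not reach this order. For a mode with $\phi=1-\mu_k\in[0,1)$, the transfer function is $\sum_l(\phi z/2)^l(1+z^\theta)^l$. All coefficients are nonnegative, so its squared norm is at least
$$\sum_{l\ge0}\binom{2l}{l}\Big(\frac\phi2\Big)^{2l}=\frac1{\sqrt{1-\phi^2}} .$$
On the ring, this gives $\rho\ge cn\log n$ for every common depth. It also shows that the large-depth limit $2/(2-\phi^2)$ stated in [1, Section V-C] is too small when $0<\phi<1$.

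### B. Heterogeneous Agent Dynamics

The proof of Lemma 7 uses only that $A$ is analytic on the closed disc, $A(0)=0$, and $|A|\le W$. Under Assumption 1, Theorem 1 therefore also covers leader-following networks of the form
$$x_i=\Phi_i(z)\Big(\sum_jW_{ij}z^{\theta_{ij}}x_j+\omega_i\Big),$$
where the $\Phi_i$ are stable, strictly causal rational systems of gain at most one. Their orders and the delays are arbitrary. The frequency-wise estimate $|G|\le M^{-1}$ would give only $\operatorname{Tr}M^{-2}$.

### C. Role of the Assumptions

*Symmetry is needed in Theorem 1.* Consider the directed network
$$x_i(t+1)=\tfrac12x_{i-1}(t)+\tfrac12x_{i-2}(t-d)+\omega_i(t),\qquad x_0=x_{-1}=0 .$$
For $d=0$, the variance of agent $i$ is at most $\sum_{l<i}\binom{2l}l4^{-l}\le2\sqrt i$. For $d=1$, we have $G_{i,i-l}=z^l\big(\frac23+\frac13(-\frac12)^l\big)$, so that variance is at least $i/4$. One step of memory thus multiplies $\rho$ by at least $c\sqrt n$.

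*The exponent in Theorem 2, statement 1), cannot be lowered.* Take $n=2$, $W_{12}=1/N$ and $w=1/2$, so that $K=N/2$. Put $\upsilon_0=3\pi/(2N)$, $\gamma=\upsilon_0(N-1)/(N-2)$ and $\xi=z^N$. Choose
$$zp_{12}=zp_{21}=\xi^2,\qquad\tilde p_1=\tilde p_2=1-\gamma(1-\xi)(2-\xi+\xi^2+25\gamma).$$
For $\xi=e^{\mathbf jt}$, the real part of $(1-\xi)(2-\xi+\xi^2)$ is $4(1-\cos t)\cos^2t\ge0$. Hence, once $\gamma\le1/25$,
$$|\tilde p_i|^2\le1-\gamma^2|1-\xi|^2\big[25-(4+25\gamma)^2\big]\le1 .$$
The disagreement mode has denominator $1-\frac z2-(\frac12-\frac1N)z\tilde p_1+\frac{\xi^2}N$. At $\upsilon_0$ we have $\xi=-\mathbf j$, and the choice of $\gamma$ makes this denominator $O(N^{-2})$. Its derivative is $O(1)$. Integrating over $|\upsilon-\upsilon_0|\le N^{-2}$ gives $\rho\ge cN^2$, at depth $3N$.

*Time invariance is needed in Theorem 2.* We adapt an example from [8]. Take $n=2$ and $W=\frac12\mathbf1\mathbf1^\top$. Let each agent use its own current state and the other's state from the latest multiple of $\theta+1$. Over one period, $x_1-x_2$ is multiplied by $2^{-\theta}-1$ and receives noise of variance at least $2$. Its limiting variance at the ends of the periods is therefore at least $2^\theta$.

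## VI. Conclusion

We have bounded the effect of heterogeneous, time-invariant, non-amplifying memory on undirected consensus networks with nonnegative weights. With a leader, the $H_2$ metric rises by at most an absolute factor. Without a leader and with a fixed real-time weight, the worst convex memory gives order $K+\theta$, while agent-wise memory at most doubles the metric. For weights bounded below and $\theta\le n^2$, the best leaderless order is $n+K/\theta$, and one memory per agent at a random depth attains it in expectation.

The constants in Theorems 1, 2 and 4 have not been optimized, and those in the upper bounds are large. For signed filters in leaderless networks, we have shown that the bound $O(K+\theta^2)$ is attained on some networks, but we have not determined the worst case for each network. Filters of gain greater than one are outside our analysis.

## Appendix A: Proof of Lemma 1

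Apply the Poisson formula to $v^*\operatorname{Re}H(tz)v$ for a fixed vector $v$, let $t\uparrow1$, and use Fatou's lemma. The Poisson kernel at $0$ equals $1$. At $e^{-\nu}$ it equals $\sinh\nu/(\cosh\nu-\cos\upsilon)$, which is at least $1/(2\nu)$ for $|\upsilon|\le\nu\le\pi/2$. ∎

## Appendix B: Proof of Lemma 2

Let $v_1=\mathbf1/\sqrt n,v_2,\dots,v_n$ be real orthonormal eigenvectors of $N$, with eigenvalues $a_1=0$ and $a_2,\dots,a_n>0$. Put $c_{kl}=\langle|v_k^\top Hv_l|^2\rangle_{\mathcal I}$. The hypotheses give
$$\sum_{k\ge2}a_kc_{kl}\le\kappa\ \text{ for all }l,\qquad\sum_{l\ge2}a_lc_{kl}\le\kappa\ \text{ for all }k .$$
We must bound $\sum_{k\ge2}\sum_lc_{kl}(1-\gamma a_l)$. The terms with $l=1$ sum to at most $\kappa\|N^+\|$, and they vanish if $\Psi H\mathbf1\equiv0$.

For $k,l\ge2$, define the nonnegative numbers
$$\xi_l=\frac{1-\gamma^2a_l^2}{2a_l},\qquad\eta_k=\frac{(1-\gamma a_k)^2}{2a_k}.$$
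Then
$$\xi_la_k+\eta_ka_l=\frac12\Big(\frac{a_k}{a_l}+\frac{a_l}{a_k}\Big)-\gamma a_l\ge1-\gamma a_l .$$
The remaining terms thus sum to at most $\kappa\sum_{k\ge2}(\xi_k+\eta_k)=\kappa\sum_{k\ge2}(1/a_k-\gamma)$. ∎

## Appendix C: Proof of Lemma 3

The case $\upsilon=0$ is trivial, and by conjugation we may assume $\upsilon>0$. Since $|\zeta(z)|\le|z|$ on the disc,
$$1-\zeta(z)=(1-z)\prod_k(1-b_kz),$$
with at most $d-1$ numbers $|b_k|\le1$. In the open disc, the left side and every factor have positive real part. Their principal arguments are continuous and vanish at $0$, so they add.

For $0<t<1$, the derivative of $\arg(1-b_kte^{\mathbf j\upsilon})$ with respect to $\upsilon$ is at most $1/2$. These arguments sum to zero at $\upsilon=0$, because $\zeta$ is real. Letting $t\uparrow1$ shows that either $\zeta(e^{\mathbf j\upsilon})=1$ or
$$-\frac\pi2\le\arg\big(1-\zeta(e^{\mathbf j\upsilon})\big)\le-\frac\pi2+\frac{d\upsilon}2 .$$
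Hence $\zeta(e^{\mathbf j\upsilon})$ lies on a chord from $1$ to $e^{\mathbf ja}$ with $0\le a\le d\upsilon\le\pi/2$. The same holds for $\tilde\zeta$. By convexity, it suffices to observe that for $a,b\in[0,\pi/2]$,
$$1-|e^{\mathbf ja}+e^{-\mathbf jb}-1|^2=8\sin\frac a2\sin\frac b2\cos\frac{a+b}2\ge0 .\qquad∎$$

## Appendix D: Proof of Lemma 4

For $|\upsilon|\ge\pi/2$ we have $\operatorname{Re}y\ge w$, so these frequencies contribute at most $w^{-2}$.

Fix $0<\nu\le\pi/2$ and put $f=\sum_{k>\pi/\nu}\pi_k$. Let $\nu/2\le\upsilon\le\nu$. Then $\sin k\upsilon\ge0$ for $k\le\pi/\nu$, and $\sin\upsilon\ge\nu/\pi$. Using $\sin^2t\le2(1-\cos t)$, we obtain
$$\frac{w\nu}\pi\le|y|+\sum_{k>\pi/\nu}\pi_k|\sin k\upsilon|\le|y|+\sqrt{2f\operatorname{Re}y}.$$
Therefore
$$|y|^{-2}\le\Big(\frac\pi{w\nu}\Big)^2\big[2+4f\operatorname{Re}(1/y)\big],$$
and the same bound holds at $-\upsilon$.

The function $1/y$ has positive real part in the disc, and $y(e^{-\nu})\ge(1-e^{-\pi})f$. Lemma 1 gives $f\langle\operatorname{Re}(1/y)\rangle_{[-\nu,\nu]}\le3\nu$. The band $\nu/2\le|\upsilon|\le\nu$ thus contributes at most $C/(w^2\nu)$. Summing over the values $\nu=2^{-l}\pi/2$, $l\ge0$, that exceed $\Omega$ proves the lemma. ∎
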